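# On the Local Reconstruction from Pooled Data at the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive query returns the number of ones in a chosen subset of a signal $\sigma\in\{0,1\}^n$. Suppose that all queries run in parallel and that their number is within a factor $1+\varepsilon$ of the information-theoretic minimum. How many results must be read to learn a single entry? For sparse signals, a decoder that scans the queries containing the entry has to read polynomially many. We show that far fewer suffice.

For a random signal with $k=n^\theta$ ones, $0<\theta<1$, we give a design with $(2+\varepsilon)k\ln(n/k)/\ln k$ queries in which, with high probability, every entry is computed from $O(\ln^2 n)$ results in polylogarithmic time. For arbitrary signals, we give a design with $(2+\varepsilon)n/\log_2 n$ queries in which every entry is computed without error from $O(\ln\ln n)$ results.

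The second bound is optimal up to a factor $O(\ln\ln\ln n)$, over all designs and decoders. In the sparse case we prove that $(\ln n)^{1/5-o(1)}$ results are necessary, provided that the design has $k\ln^{O(1)}n$ queries, the results to be read are fixed in advance, and at most $\sqrt k$ entries are wrong in expectation.

## I. Introduction

In the binary pooled data problem, an unknown signal $\sigma\in\{0,1\}^n$ is accessible through queries. A query is a set of entries, and its result is the number of ones in that set. We study *parallel* designs, which fix all queries before any result is known.

Gebhard, Hahn-Klimroth, Kaaser and Loick [1] treat the sublinear regime, where $\sigma$ has $k=n^\theta$ ones. They show that exhaustive search succeeds just above
$$m_{\rm para}=2\,\frac{k\ln(n/k)}{\ln k}=2\,\frac{1-\theta}{\theta}\,k$$
queries. They also propose the Maximum Neighborhood (MN) algorithm, which uses $\Theta(k\ln n)$ queries. It scores each entry from the queries containing it, so the reconstruction can be parallelized as well.

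This suggests a second cost besides the number of queries: the number of results needed to classify one entry. It measures the communication required when each tested individual works out their own status. We ask two questions.

1. Can a design at the information-theoretic threshold be decoded from few results per entry?
2. How many results per entry are needed, even with unlimited computational power?

There is a reason to expect a negative answer to the first. Let $\bar\Delta$ be the average number of queries containing an entry. The $m$ results have expected sum $k\bar\Delta$, and a non-negative integer variable with mean $\mu$ has entropy at most $1+\ln(1+\mu)$. By Fano's inequality and concavity, reconstruction requires
$$(1-o(1))\,k\ln(n/k)\le m\bigl(1+\ln(1+k\bar\Delta/m)\bigr).$$
Thus $m=O(k)$ forces $\bar\Delta\ge n^{\Omega(1)}$. We show that, although entries must influence this many results, they can be read off from very few.

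### A. Local Decoders in the Teacher-Student Model

A teacher chooses $\sigma$ and evaluates the queries. There is one student for each entry $i$. The student knows the design and pays for each result inspected. We call such an inspection a *probe*.

A decoder is *$r$-local* if each student outputs an estimate of $\sigma_i$ after at most $r$ probes. A probe may depend on the results of earlier ones. If the probed queries depend only on $i$ and the design, the decoder is *oblivious*.

### B. Related Work

*Information-Theoretic Aspects.* For arbitrary signals, Erdős and Rényi [2] proved that $(2-o(1))n/\log_2n$ parallel queries are necessary. Lindström [3] and Cantor and Mills [4] gave matching designs. In the sublinear regime, the lower bound $(1-o(1))m_{\rm para}$ is due to Djackov [5]. It was matched in [1] and by Feige and Lellouche [6].

*Algorithmic Aspects.* Bshouty [7] reaches $m_{\rm para}$ efficiently with sequential queries. For parallel designs, Karimi et al. [8] combine sparse graphs with BCH codes and use $O(k\ln(n/k))$ queries. Hahn-Klimroth and Müller [9] use spatial coupling to decode
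$$(4+\varepsilon)\frac{1+\sqrt\theta}{1-\sqrt\theta}\,m_{\rm para}$$
queries in polynomial time. Further efficient designs appear in [10], [11], and distributed reconstruction is studied in [12]. The decoders of [1], [9], [12] scan the whole neighborhood of an entry, which has polynomial size in their designs.

*Locality.* Local access to compressed data has been studied in data structures [13] and source coding [14]. The encoders there are not restricted to counting ones in subsets. For pooled data, the obvious route to locality is to treat small blocks of entries separately. For arbitrary signals and $r$ queries per block, this costs $\Omega(n/\ln r)$ queries by [2]. We know of no earlier design with the optimal order of queries and $n^{o(1)}$ probes per entry, either for arbitrary signals or in the sublinear regime.

### C. Our Contributions

*Algorithmic Results.* Our first theorem concerns the sublinear regime.

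**Theorem 1.** *Let $0<\theta<1$ and $\varepsilon>0$, and let $\sigma$ be uniform among the vectors of weight $k=n^\theta$. There are constants $s_0,c>0$ such that the following holds for large $n$ and all $s_0\le s\le\ln^2n$. Some design with at most $(1+\varepsilon)m_{\rm para}$ queries has an oblivious $O(s\ln n)$-local decoder that never misclassifies a zero-entry and misses each one-entry with probability at most $e^{-cs}$.*

*In particular, $O(\ln^2n)$ probes per entry recover all of $\sigma$ with probability at least $1-1/n$. With $O(\ln n)$ probes, at most $\varepsilon k$ ones are missed in expectation.*

For the classical coin weighing problem the locality is exponentially smaller.

**Theorem 2.** *For every $\varepsilon>0$ and large $n$, some design with at most $(2+\varepsilon)n/\log_2n$ queries has an oblivious $O(\ln\ln n)$-local decoder that is correct for every $\sigma\in\{0,1\}^n$.*

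The decoder of Theorem 2 evaluates a single linear form modulo a small prime.

> **Algorithm 1: Local decoding of one entry**
>
> **Input:** the cell $x$, prime $p$ and bit position $j$ that the design assigns to entry $i$.
>
> 1. Probe the results that occur in formula (3) below for $x$ and $q=p$.
> 2. Evaluate the right-hand side of (3) modulo $p$.
> 3. Output bit $j$ of the residue.

*Parallelized Reconstruction.* Both designs can be built in expected polynomial time. Given the list of probes, each student runs in time $\ln^{O(1)}n$, and the students do not communicate. So the whole signal is reconstructed in polylogarithmic parallel time.

*Information-Theoretic Results.* The lower bounds place no restriction on running time.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $r\ge2$. Let $\sigma$ be uniform on $\{0,1\}^n$. If a design with $m$ queries has an $r$-local decoder that misclassifies at most $n/3$ entries in expectation, then $m\ge n\,r^{-Cr}$. In particular, $m=O(n/\ln n)$ requires $r=\Omega(\ln\ln n/\ln\ln\ln n)$.*

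**Theorem 4.** *Fix $0<\theta<1$ and $C,\eta>0$. Let $n$ be large and let $\sigma$ be uniform among the vectors of weight $k=n^\theta$. If a design with at most $k\ln^Cn$ queries has an oblivious $r$-local decoder that misclassifies at most $\sqrt k$ entries in expectation, then $r\ge(\ln n)^{1/5-\eta}$.*

Theorems 2 and 3 also describe the trade-off for smaller locality. Let $m(n,r)$ be the least number of parallel queries for which some $r$-local decoder is correct on all of $\{0,1\}^n$.

**Corollary 5.** *There are absolute constants $r_0,c,C>0$ such that, for $r_0\le r\le\ln\ln n$,*
$$n\,e^{-Cr\ln r}\le m(n,r)\le n\,e^{-cr}.$$

### D. Discussion

Splitting the signal into blocks saves a factor of order $\ln r$ over individual testing. Corollary 5 shows that a factor exponential in $r$ is possible.

Our main tool is Proposition 7. It simulates $M$ disjoint queries with integer weights of size almost $\sqrt M$ by $(1+o(1))M$ ordinary queries, and it does so locally.

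Several earlier ideas lie behind the proofs. The observation that a few extra linear forms can make a dense linear map locally computable comes from work on matrix rigidity [15], [16]. Replacing a spike by a flat vector is the purpose of Kashin representations [17], although we need the flat vector to be exactly binary. The trees we grow resemble the kernel vectors of sparse matrices in [18]. The power sums in Theorem 1 are standard syndrome decoding, which [8] also applies to pooled data. The proof of Theorem 4 uses a variant of cell sampling [19].

The design in [1] may place an entry in a query several times. Our queries are sets. This strengthens Theorems 1 and 2, and it is an assumption in Theorems 3 and 4. Our constructions are asymptotic, and we make no claim about practical input sizes.

## II. Model and Notation

A design is a matrix $A\in\{0,1\}^{m\times n}$, and the results are $y=A\sigma$. We write $e_x$ for a unit vector and round $n^\theta$ to an integer. Implied constants may depend on fixed parameters such as $\theta,\varepsilon,\delta$.

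A *view* $R$ is a list of $r$ queries, with repetitions allowed, and $A_R$ is the corresponding $r\times n$ matrix. The *pattern* of entry $j$ in this view is $A_Re_j\in\{0,1\}^r$. The entries with a given pattern form its *class*. The results in a view depend only on the number of ones in each class.

We use the following consequence of the union bound. If each of $T$ successive trials succeeds with conditional probability at most $p$, then at least $c$ of them succeed with probability at most $(Tp)^c$.

## III. Local Reconstruction

*Outline.* If queries could carry large integer weights, we could split the entries into small *cells* and encode each cell in the digits of a weighted sum. An entry in cell $x$ with weight $w$ would have the column $we_x$.

To make this column binary, we fix a family of sets of cells, called *lines*, and subtract integer multiples of their indicator vectors. Each line records what was subtracted from it. A cell lies on few lines, so the subtraction can be undone locally. There are far fewer lines than cells, so the records take little space.

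Using $b$ lines of size $\ell$ at each step divides the weight by $b$ and multiplies the support by at most $b\ell$. With $\ell\approx b^{1+\delta}$, a weight $w$ is spread over about $w^{2+\delta}$ cells. This is where the optimal constant $2$ comes from.

The records themselves carry large weights. We spread them twice more, along longer and longer lines, until so few remain that we can afford to store them bit by bit.

*Formal Analysis.* We start with the spreading step.

**Lemma 6.** *For each $\gamma\in(0,1)$ there is an integer $c$ such that the following holds for large $N$. Let $2\le b\le\ell\le N^{\gamma/20}$ and $h\ge1$ be integers with $\ell\mid N$ and $(b\ell)^h\le N^{1-\gamma}$. Then there are $d=b+2c$ partitions of $[N]$ into lines of size $\ell$ whose point-line incidence matrix $B\in\{0,1\}^{N\times dN/\ell}$ has the following property. For every $x\in[N]$ and every integer $w$ with $|w|\le b^h$,*
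$$we_x=u+Bg$$
*for some $u\in\{0,1\}^N$ and some integer vector $g$ with $\|g\|_\infty\le|w|$. The partitions and all these decompositions can be found in expected polynomial time.*

*Proof.* Let $c=\lceil8/\gamma\rceil$ and choose the partitions independently and uniformly. Fix $x$ and $w$. We reveal a line only when we inspect it. A point is *seen* if it equals $x$ or lies on a revealed line.

Start with load $w$ on $x$ and load $0$ elsewhere. While some point $v$ has a load $\lambda\notin\{0,1\}$, *topple* it as follows.

1. Inspect the $d$ lines through $v$ in turn. Call a line *fresh* if $v$ is its only seen point just before its inspection.
2. Choose $b$ fresh lines $L_1,\dots,L_b$. Abort if there are fewer.
3. Write $\lambda=\lambda_1+\dots+\lambda_b$ with $\lambda_t\in\{\lfloor\lambda/b\rfloor,\lceil\lambda/b\rceil\}$. Subtract $\lambda_t$ from the load of every point of $L_t$, and set $g(L_t)=\lambda_t$.

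Afterwards $v$ has load $0$, and the other points of $L_t$ have load $-\lambda_t$. We call these points the children of $v$. By freshness, every point receives a load at most once and every line is used at most once.

A point at depth $j\le h$ receives a load of absolute value at most $b^{h-j}$. Toppling a load $-1$ creates only loads $0$ and $1$. Hence only points at depth at most $h$ are toppled, and there are at most $2N^{1-\gamma}$ of them. Unless the procedure aborts, the final load vector $u$ and the vector $g$, extended by zero, are as required.

At most $3d\ell N^{1-\gamma}\le N/4$ points are ever seen. So, given the history, a newly revealed line through $v$ contains any specified other point with probability at most $2\ell/N$.

Fix a point $v$. A line through $v$ can fail to be fresh in two ways.

- It was revealed while another point was toppled. There are at most $2dN^{1-\gamma}$ such revelations, and each contains $v$ with conditional probability at most $2\ell/N$.
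- It is new but contains another seen point. There are at most $d$ such trials, each with conditional probability at most $6d\ell^2N^{-\gamma}$.

In both cases, the number of trials times the probability is at most $N^{-\gamma/2}$. Thus each case occurs $c$ or more times with probability at most $N^{-\gamma c/2}\le N^{-4}$. If both occur fewer than $c$ times, then $v$ has at least $b$ fresh lines.

A union bound over the at most $3N^3$ triples $(x,w,v)$ shows that, with probability $1-o(1)$, no run aborts. We can carry out all runs in polynomial time and resample if one aborts. ∎

**Proposition 7.** *Fix $0<\delta<1/10$ and let $M$ be large. Give each entry $i$ a cell $f(i)\in[M]$ and an integer weight $w_i$ with $|w_i|\le M^{1/2-2\delta}$. Let $\mathcal Q$ be a set of integers $q\ge2$ with $\sum_{q\in\mathcal Q}\lceil\log_2q\rceil\le\ln^2M$.*

*Then one can build, in expected polynomial time, a design with $(1+o(1))M$ queries and the following property. For every cell $x$ and every $q\in\mathcal Q$, there is an integer linear combination of $O(\ln q+\ln\ln M)$ results that, for all $\sigma$, is congruent modulo $q$ to*
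$$S_x=\sum_{i:f(i)=x}w_i\sigma_i.$$

*Proof.* **Parameters.** Put $\kappa=\lceil(\ln\ln\ln M)^2\rceil$ and
$$b_0=\kappa^{\lceil1/\delta\rceil},\quad \ell_0=\kappa b_0,\qquad b_1=b_2=2,\quad \ell_1=\lceil(\ln\ln M)^2\rceil,\quad \ell_2=\lceil\ln^3M\rceil .$$
For $j=1,2$, let $N_j$ be the least multiple of $\ell_j$ that is at least $M^\delta$. Let $N_0$ be the least multiple of $\ell_0$ with $N_0N_1N_2\ge M$. Then $N_0N_1N_2=(1+o(1))M$. We identify the cells with distinct points of $X_0\times X_1\times X_2$, where $X_j=[N_j]$.

Apply Lemma 6 to each $X_j$ with the largest permitted depth $h_j$. Use $\gamma=\delta$ for $j=0$ and $\gamma=1/2$ for $j=1,2$. We obtain line sets $Y_j$, incidence matrices $B_j$, and degrees $d_0=b_0+O(1)$ and $d_1,d_2=O(1)$. Since $b_0\ell_0\le b_0^{2+\delta}$,
$$b_0^{h_0}\ge N_0^{(1-\delta)/(2+\delta)}/b_0\ge M^{1/2-2\delta}.$$
So the lemma on $X_0$ applies to every weight $w_i$.

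For $j=1,2$, put $\beta_j=2^{h_j}$. We have $h_j=\Theta(\ln M/\ln\ell_j)$. Hence every integer $v$ with $|v|\le M^2$ has an expansion in base $\beta_j$ with $C_j=O(\ln\ell_j)$ digits, all carrying the sign of $v$. Applying Lemma 6 to each digit gives, for every $x\in X_j$,
$$ve_x=\sum_{t<C_j}\beta_j^t\,u_t+B_jg,\qquad u_t\in\{0,1\}^{X_j},\quad\|g\|_\infty\le|v|.\tag{1}$$

**Decomposing one column.** We work with arrays that have three indices. The matrix $B_j$ acts on the index in position $j$, so these actions commute. Fix an entry with cell $x=(x_0,x_1,x_2)$ and weight $w$.

Lemma 6 on $X_0$ gives
$$we_x=u^0+B_0g^0.$$
Here $u^0$ is a binary array on $X_0\times X_1\times X_2$. The array $g^0$ on $Y_0\times X_1\times X_2$ is supported on $Y_0\times\{x_1\}\times\{x_2\}$ and is bounded by $M$.

Apply (1) with $j=1$ separately to each nonzero value of $g^0$. Different values have different indices in $Y_0$, so the resulting binary vectors do not overlap. We get
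$$g^0=\sum_{t<C_1}\beta_1^t\,u^{1,t}+B_1\tilde g,$$
where the $u^{1,t}$ are binary arrays on $Y_0\times X_1\times X_2$. Put $g^1=B_0\tilde g$. This array is supported on $X_0\times Y_1\times\{x_2\}$ and is bounded by $d_0M\le M^2$.

In the same way, (1) with $j=2$ gives
$$g^1=\sum_{t<C_2}\beta_2^t\,u^{2,t}+B_2\hat g,$$
where the $u^{2,t}$ are binary arrays on $X_0\times Y_1\times X_2$. Put $g^2=B_1\hat g$, an array on $X_0\times X_1\times Y_2$.

Finally, for each $q\in\mathcal Q$, let $v^{q,t}$, $0\le t<\lceil\log_2q\rceil$, be the arrays of binary digits of $g^2\bmod q$. Combining these identities,
$$we_x\equiv u^0+B_0\sum_t\beta_1^tu^{1,t}+B_1\sum_t\beta_2^tu^{2,t}+B_2\sum_t2^tv^{q,t}\pmod q.\tag{2}$$

**The design.** Create one query for each position of each of the arrays $u^0,u^{1,t},u^{2,t},v^{q,t}$. An entry joins this query exactly when its own array has a one at that position. Denote the arrays of results by $y^0,y^{1,t},y^{2,t},\tilde y^{q,t}$.

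Multiply (2) by $\sigma_i$, sum over all entries, and evaluate at a cell $x$. This gives
$$\begin{aligned}S_x\equiv{}&y^0(x)+\sum_t\beta_1^t\sum_{L\ni x_0}y^{1,t}(L,x_1,x_2)+\sum_t\beta_2^t\sum_{L\ni x_1}y^{2,t}(x_0,L,x_2)\\&+\sum_t2^t\sum_{L\ni x_2}\tilde y^{q,t}(x_0,x_1,L)\pmod q.\end{aligned}\tag{3}$$

**Counting.** We have $C_1=O(\ln\ln\ln M)$ and $C_2=O(\ln\ln M)$. The number of queries is at most
$$N_0N_1N_2\Bigl(1+\frac{C_1d_0}{\ell_0}+\frac{C_2d_1}{\ell_1}+\frac{d_2\ln^2M}{\ell_2}\Bigr)=(1+o(1))M.$$
Formula (3) uses $1+d_0C_1+d_1C_2+d_2\lceil\log_2q\rceil$ results. Since $d_0C_1=(\ln\ln\ln M)^{O(1)}$, this is $O(\ln\ln M+\ln q)$. ∎

It remains to choose the cells and weights.

*Proof of Theorem 1.* Fix a small $\delta>0$. Split the entries into $M=\lceil k/s\rceil$ cells of size at most $N=\lceil n/M\rceil$, and number the entries of each cell from $1$. Let $t=\lceil(1+\delta)s\rceil$, let $P\in(N,2N]$ be prime, and put $D=tP$. The entry with number $j$ receives the label
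$$Z(j)=\sum_{a=1}^t(j^a\bmod P)\,D^{a-1}<D^t.$$

Write the labels in base $W=\lfloor M^{1/2-2\delta}\rfloor$, using $J=\lceil t\ln D/\ln W\rceil=O(s)$ digits. Apply Proposition 7 once for each digit position, with the digits as weights and $\mathcal Q=\{n^2\}$. Also query each cell once to count its ones.

We have $\ln D\sim(1-\theta)\ln n$ and $\ln W\sim\frac\theta2(1-4\delta)\ln n$. The number of queries is therefore
$$(1+o(1))M(J+1)\le(1+o(1))\Bigl(\frac{1+\delta+1/s}{1-4\delta}\,m_{\rm para}+\frac{2k}s\Bigr).$$
This is at most $(1+\varepsilon)m_{\rm para}$ if $\delta$ is small and $s_0$ is large.

A student reads the count of their cell and its $J$ digit sums, using $O(s\ln n)$ probes. The digit sums lie in $[0,n^2)$, so they are obtained exactly. They determine $\sum_{j\in T}Z(j)$, where $T$ is the set of numbers of the one-entries in the cell.

If $|T|>t$, the student outputs $0$. Otherwise the sum has no carries in base $D$, so it reveals $\sum_{j\in T}j^a\bmod P$ for $1\le a\le t$. Since $P>t$, Newton's identities give the polynomial $\prod_{j\in T}(X-j)$ over $\mathbb F_P$. The student outputs $1$ exactly when their own number is a root. All of this takes polylogarithmic time.

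An error occurs only for a one-entry whose cell contains at least $t$ other ones. Given $\sigma_i=1$, the number of other ones in the cell of $i$ is hypergeometric with mean at most $s$. The Chernoff bound also holds for sampling without replacement [20], so the error probability is at most $e^{-\delta^2s/3}$. The last two claims follow by taking $s=6\delta^{-2}\ln n$ and by taking $s$ to be a large constant. ∎

*Proof of Theorem 2.* Fix a small $\delta>0$ and let $\mathcal Q$ be the set of primes up to $(1/2-3\delta)\ln n$. By the prime number theorem,
$$\prod_{p\in\mathcal Q}p=n^{1/2-3\delta+o(1)},\qquad t:=\sum_{p\in\mathcal Q}\lfloor\log_2p\rfloor=\bigl(\tfrac12-3\delta+o(1)\bigr)\log_2n.$$
Split the entries into $M=\lceil n/t\rceil$ cells of size at most $t$. Within a cell, give the entries distinct pairs $(p,j)$ with $p\in\mathcal Q$ and $0\le j<\lfloor\log_2p\rfloor$.

The entry $(p,j)$ receives the least non-negative weight that is $2^j$ modulo $p$ and $0$ modulo the other primes in $\mathcal Q$. By the Chinese remainder theorem, this weight is less than $\prod_p p\le M^{1/2-2\delta}$. The binary digits of $S_x\bmod p$ are then exactly the values of the entries of cell $x$ assigned to $p$.

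Proposition 7 supplies this residue from $O(\ln\ln n)$ probes. It uses $(1+o(1))n/t$ queries, which is at most $(2+\varepsilon)n/\log_2n$ for small $\delta$. ∎

## IV. Information-Theoretic Limits of Locality

If a class is large, the number of ones in it fluctuates. A student therefore has little chance of detecting a small integer combination of the patterns of large classes. To be decodable, an entry should have a pattern outside the lattice generated by those patterns. We show that not many entries can achieve this at once.

Throughout this section, $r\ge2$ and $\rho=r^r$. Note that $2^r\le\rho$ and $r\cdot r!\le\rho$. By fixing random choices, we may assume that the design and the decoder are deterministic. The following elementary lemma is proved in the appendix.

**Lemma 8.** *Let $\Lambda$ be the integer span of a set $\Pi\subseteq\{0,1\}^r$.*

*(a) There are an integer $1\le q\le\rho$ and a family of integer linear forms, each bounded by $\rho$ in absolute value on $\{0,1\}^r$, with the following property. The forms vanish on $\Lambda$, and every $z\in q\mathbb Z^r$ on which they all vanish belongs to $\Lambda$.*

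*(b) Every $z\in\Lambda$ can be written as $\sum_{\pi\in\Pi}u_\pi\pi$ with integers $u_\pi$ satisfying $\sum|u_\pi|\le\rho^4\|z\|_\infty$.*

For each $\Pi$ we fix one such $q$ and call it the *modulus* of $\Pi$.

**Lemma 9.** *Let $U$ be a set of entries. For each $i\in U$, let $R_i$ be a view and let $\Pi_i\subseteq\{0,1\}^r$ have integer span $\Lambda_i$. Suppose that*

- *all the sets $\Pi_i$ have the same modulus $q$;*
- *the views together use at most $m'$ queries;*
- *for each $i\in U$, at most $\Delta$ entries $j\in U$ satisfy $A_{R_i}e_j\notin\Pi_i$.*

*If $|U|>m'\log_2(\rho(\Delta\rho+1))$, then there is a nonzero $z\in\{0,\pm1\}^n$, supported on $U$, such that $A_{R_i}z\in\Lambda_i$ for all $i\in U$.*

*Proof.* Consider the forms $x\mapsto\varphi(A_{R_i}x)$ on $\mathbb R^U$, where $i\in U$ and $\varphi$ is one of the forms that Lemma 8(a) provides for $\Pi_i$. They all lie in the span of $m'$ rows of $A$. Hence at most $m'$ of them form a basis of their span. Each has at most $\Delta$ nonzero coefficients, all bounded by $\rho$, so it takes at most $\Delta\rho+1$ values on $\{0,1\}^U$.

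For $x\in\{0,1\}^U$, record the values of the basis forms together with the $m'$ query results modulo $q$. There are fewer than $2^{|U|}$ possible records. So two distinct vectors have the same record, and by Lemma 8(a) their difference is as required. ∎

### A. Uniform Signals

Let $K=K_0\rho^{10}$, where $K_0$ is a large absolute integer constant. A pattern is *heavy* in a view if its class has more than $K$ entries. Entry $i$ is *exposed* if, in some view, its pattern lies outside the integer span of the heavy patterns.

**Lemma 10.** *At most $m\,r^{O(r)}$ entries are exposed.*

*Proof.* For each exposed $i$, choose a view $R_i$ that exposes it, and let $\Pi_i$ be the set of heavy patterns of that view. At least a $1/\rho$ fraction of the exposed entries share the same modulus.

Among these entries, draw an arc from $i$ to $j\ne i$ if $A_{R_i}e_j\notin\Pi_i$. All out-degrees are at most $\rho K$. Hence some independent set $U$ contains at least a $1/(2\rho K+1)$ fraction of them.

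Suppose that $|U|>m\log_2(\rho(\rho+1))$. Apply Lemma 9 with $\Delta=1$ and choose $i$ with $z_i\ne0$. All other members of $U$ have heavy patterns in $R_i$. It follows that $A_{R_i}e_i\in\Lambda_i$, contrary to the choice of $R_i$.

So at most $\rho(2\rho K+1)\,m\log_2(\rho(\rho+1))$ entries are exposed. ∎

**Lemma 11.** *Let $\sigma$ be uniform on $\{0,1\}^n$. If $i$ is not exposed, then every $r$-local decoder misclassifies $i$ with probability at least $0.4$.*

*Proof.* We may assume that student $i$ always makes exactly $r$ probes. The first $t$ probes partition $[n]\setminus\{i\}$ into classes. For a nonempty class $V$, let $x_V$ be its number of ones, and put
$$\Phi_t=\sum_V\frac{(2x_V-|V|)^2}{|V|}.$$

Condition on $\sigma_i$ and on all partitions and class counts up to time $t$. These determine the next probe, and the ones are still uniformly arranged within each class. If the next probe splits $V$ into nonempty sets $V'$ and $V''$, the contribution of $V$ increases by
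$$\frac{4|V|}{|V'||V''|}\Bigl(x_{V'}-\frac{|V'|}{|V|}x_V\Bigr)^2.$$
By the formula for the hypergeometric variance, this has expectation at most $|V|/(|V|-1)\le2$. There are at most $2^r-1$ splits in total, and $\mathbb E\Phi_0=1$. Hence $\mathbb E[\Phi_r\mid\sigma_i]\le2\rho$, and Markov's inequality gives
$$\mathbb P(\sigma_i=1,\ \Phi_r\le200\rho)\ge0.495.$$

Now fix a transcript, consisting of a view $R$ and its results. Since $i$ is not exposed, Lemma 8(b) writes $A_Re_i=\sum u_\pi\pi$ over heavy patterns, with $\sum|u_\pi|\le\rho^4$. If $\sigma_i=1$ and class counts $x$ produce this transcript, then so do $\sigma_i=0$ and class counts $x+u$.

The probability of given class counts and a given value of $\sigma_i$ is $2^{-n}\prod_V\binom{|V|}{x_V}$. Suppose that $x$ satisfies $\Phi_r\le200\rho$. We pass from $x$ to $x+u$ in at most $\rho^4$ unit steps, all in classes of size at least $K$. Each step multiplies this probability by $1+O(\sqrt{\rho/K}+\rho^4/K)$. For large $K_0$, the product of these factors is at least $0.9$.

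The map $x\mapsto x+u$ is injective, and the student's answer depends only on the transcript. Summing over transcripts, the error probability is at least $0.9\cdot0.495>0.4$. ∎

*Proof of Theorem 3.* By Lemma 11, at least $n/6$ entries are exposed. Lemma 10 then gives the claim. ∎

*Proof of Corollary 5.* The lower bound follows from Theorem 3. By Theorem 2, there is a constant $C'\ge1$ such that, for large $N$, a block of $N$ entries can be handled with $3N/\log_2N$ queries and $C'\ln\ln N$ probes. Use blocks of size $N=\lfloor\exp(e^{r/C'})\rfloor\le n$, padding the last block with zeros. This takes at most $6n/\log_2N\le ne^{-cr}$ queries for $r\ge r_0$. ∎

### B. Sparse Signals

In the sublinear regime, classes that contain few ones matter as well. We find an entry that can be hidden by changing only polynomially many, in $r$, of the ones in such classes.

Suppose that Theorem 4 fails for some $0<\eta<1/5$ and infinitely many $n$. Add the query containing all entries to the design and to every student's view. Pad the views $R_i$ to the common length $r=\lceil(\ln n)^{1/5-\eta}\rceil+1$. Then
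$$r\to\infty,\qquad m\le\rho k,\qquad r^5\ln^2r=o(\ln n).\tag{4}$$

For a class $V$ of the view $R_i$, put $\mu_V=k|V|/n$. We call the class, its pattern and its members

- *heavy for $i$* if $\mu_V\ge\rho^{12}$, and *light for $i$* otherwise;
- *tiny for $i$* if $\mu_V<\rho^{-20r}$.

Set
$$D=\lceil10r^2\ln r\rceil,\qquad\Delta=4Dr+1,\qquad N=\lfloor k/\rho^{16}\rfloor.$$

**Lemma 12.** *Every set $I$ of at least $n/(2\rho)$ entries has a subset $U$ with $|U|\ge DN/2$ and the following properties. The views of the members of $U$ together use at most $rN$ queries. For each $i\in U$, fewer than $\Delta$ other members of $U$ are light for $i$, and no other member is tiny for $i$.*

*Proof.* Let $\nu_0$ be the uniform distribution on $I$. For $t=1,\dots,r$, draw $N$ independent entries from $\nu_{t-1}$, and let $a_1,\dots,a_N$ be the $t$-th queries of their views. Define
$$\nu_t=\frac1N\sum_{l=1}^N\nu_{t-1}(\,\cdot\mid\text{the $t$-th query of the view is }a_l).$$
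The sequence $(\nu_t)$ is a martingale. The views of all entries in the support of $\nu_r$ together use at most $rN$ queries.

Given the past, the $N$ summands are independent with mean $\nu_{t-1}$. In $\nu_t\otimes\nu_t$, the terms that pair a summand with itself have total mass $1/N$. By induction, every fixed set $E$ of pairs of entries satisfies
$$\mathbb E\,(\nu_r\otimes\nu_r)(E)\le(\nu_0\otimes\nu_0)(E)+r/N.\tag{5}$$

Next we show that $\nu_r$ is spread out. Let $p_a$ be the $\nu_{t-1}$-probability that the $t$-th query is $a$, and let $N_a\sim{\rm Bin}(N,p_a)$ count the occurrences of $a$ in round $t$. Draw $j$ from $\nu_r$. Given the first $t$ rounds, $j$ has law $\nu_t$. Therefore
$$\mathbb E\,\frac{\nu_t(j)}{\nu_{t-1}(j)}=\mathbb E\sum_{a:p_a>0}\frac{N_a^2}{N^2p_a}\le1+\frac mN .$$
By Markov's inequality, with probability at least $1-1/r$ all $r$ ratios are at most $r^2(1+m/N)\le\rho^{18}$. In that case $\nu_r(j)\le\rho^{19r}/n$. We call an entry *diffuse* if it satisfies this last inequality.

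Now draw $DN$ independent samples from $\nu_r$ and consider one of them, $i$. Call it *good* if the following three conditions hold.

1. *It is diffuse and no other sample equals it.* This fails with probability at most $1/r+DN\rho^{19r}/n=o(1)$.
2. *No other diffuse sample is tiny for $i$.* At most $\rho^{1-20r}n/k$ entries are tiny for $i$. So this fails with probability at most $DN\rho^{1-r}/k=o(1)$.
3. *At most $4Dr$ other samples are light for $i$.* At most $\rho^{13}n/k$ entries are light for any given entry. By (5), the expected number of other light samples is at most $DN(2\rho^{14}/k+r/N)=Dr+o(1)$. So this fails with probability at most $1/4+o(1)$.

Hence, in some outcome, at least half of the samples are good. Let $U$ consist of these. ∎

**Lemma 13.** *Suppose that*
$$A_{R_i}e_i+\pi_1+\dots+\pi_a=\pi'_0+\dots+\pi'_a,\tag{6}$$
*where $a<\rho^5$, none of the patterns $\pi_t,\pi'_t$ is tiny for $i$, and at most $\Delta$ of them, counted with multiplicity, are light for $i$. Then $i$ is misclassified with probability at least $\frac{k}{20n}\rho^{-21r\Delta}$.*

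*Proof.* Choose $j_t$ uniformly from the class $V_t$ of $\pi_t$, and $j'_t$ uniformly from the class of $\pi'_t$. Choose a uniform set $T$ of $k-a-1$ entries. All these choices are independent. Put
$$S=T\cup\{i,j_1,\dots,j_a\},\qquad S'=T\cup\{j'_0,\dots,j'_a\}.$$
Let $\mathcal E$ be the event that

- $i$ and all the $j_t,j'_t$ are distinct and lie outside $T$;
- $|T\cap V|\le(1+\rho^{-5})\mu_V$ for every heavy class $V$;
- $|T\cap V|\le\rho\mu_V$ for every light class $V$.

The first condition fails with probability $o(1)$, because $a=n^{o(1)}$ and classes that are not tiny have size at least $n^{1-\theta-o(1)}$. The second fails with probability at most $2^r\rho^{-2}$, by Chebyshev's inequality. The third fails with probability at most $2^r/\rho$, by Markov's inequality. Thus $\mathbb P(\mathcal E)=1-o(1)$.

On $\mathcal E$, both $S$ and $S'$ are supports of signals of weight $k$, and only $S$ contains $i$. By (6), they give the same results in $R_i$. So the student errs on one of them.

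Also on $\mathcal E$, the ratio $|S\cap V|/\mu_V$ is at most $1+2\rho^{-5}$ for heavy classes. It is at most $\rho+\rho^{5+20r}\le\rho^{21r}$ for light classes that are not tiny. Hence every set $S_0$ that can occur as $S$ on $\mathcal E$ satisfies
$$\mathbb P(\mathcal E,\,S=S_0)\le\binom n{k-a-1}^{-1}\prod_{t=1}^a\frac{|S_0\cap V_t|}{|V_t|}\le\binom n{k-a-1}^{-1}\Bigl(\frac kn\Bigr)^ae^2\rho^{21r\Delta}.$$
Since $a^2=o(k)$, we have $\binom nk\big/\binom n{k-a-1}\le(1+o(1))(n/k)^{a+1}$. It follows that
$$\mathbb P(\mathcal E,\,S=S_0)\le8\,\frac nk\,\rho^{21r\Delta}\binom nk^{-1}.$$
The same bound holds for $S'$, where the product has one more factor. Summing over the supports on which the student errs, we obtain
$$1-o(1)\le16\,\frac nk\,\rho^{21r\Delta}\,\mathbb P(i\text{ is misclassified}).\qquad∎$$

*Proof of Theorem 4.* At least $n/2$ entries have error probability at most $2\sqrt k/n$. Let $\Pi_i$ be the set of patterns that are heavy for $i$. Among these entries, a set $I$ of at least $n/(2\rho)$ share the same modulus. Take $U\subseteq I$ from Lemma 12. For large $n$,
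$$|U|\ge5r^2N\ln r>rN\log_2\rho^3\ge rN\log_2(\rho(\Delta\rho+1)).$$
So Lemma 9 provides a vector $z$. After changing its sign if necessary, $z_i=1$ for some $i\in U$.

Remove from $A_{R_i}z$ the terms of all entries $j\ne i$ that are heavy for $i$. The remaining vector
$$A_{R_i}e_i+\sum_{j\ne i\text{ light for }i}z_jA_{R_i}e_j$$
still lies in $\Lambda_i$, and its maximum norm is at most $\Delta$. By Lemma 8(b), it is a signed sum of at most $\Delta\rho^4$ heavy patterns.

Move all negative terms to the opposite side. Every pattern has a one in the coordinate of the query containing all entries, so the two sides have equally many terms. We obtain an identity of the form (6) with $a\le\Delta+\Delta\rho^4<\rho^5$. By Lemma 12, it has no tiny patterns and fewer than $\Delta$ light ones.

By (4), $\ln\rho^{21r\Delta}=O(r^5\ln^2r)=o(\ln n)$. Lemma 13 therefore shows that $i$ is misclassified with probability at least $k^{1-o(1)}/n$. This contradicts $i\in I$. ∎

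## V. Conclusions and Open Problems

Within a factor $1+\varepsilon$ of the optimal number of parallel queries, each entry can be reconstructed on its own from very few results. For arbitrary signals, the optimal number of probes is $(\ln\ln n)^{1+o(1)}$. For random signals of weight $n^\theta$ and oblivious decoders with at most $\sqrt k$ expected errors, it lies between $(\ln n)^{1/5-o(1)}$ and $O(\ln^2n)$.

We have not determined the exponent in the sparse case, and Theorem 4 does not cover adaptive probes. For arbitrary signals, the factor $\ln r$ in the exponent of Corollary 5 remains open. Finally, formula (3) relies on exact results. It would be interesting to know what locality is possible when the results are noisy.

## Appendix

*Proof of Lemma 8.* If $\Lambda=\{0\}$, take $q=1$ and the coordinate forms. Otherwise, choose from $\Pi$ a basis of its real span, and let $P$ be the $r\times d$ matrix with these columns. Choose $d$ rows of $P$ with nonzero determinant, and let $q\le r!$ be the absolute value of that determinant. By Cramer's rule, every integer vector $z$ in the real span satisfies
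$$z=P\alpha\quad\text{with}\quad q\alpha\in\mathbb Z^d\quad\text{and}\quad\|\alpha\|_\infty\le r!\,\|z\|_\infty.\tag{7}$$

(a) For each row that was not chosen, take the determinant of $[P\mid z]$ on that row and the $d$ chosen rows. These determinants are integer linear forms in $z$, bounded by $r!$ on $\{0,1\}^r$. They all vanish exactly on the real span of $\Pi$. If $z\in q\mathbb Z^r$ lies in this span, then applying (7) to $z/q$ shows that $z\in\Lambda$.

(b) We may assume that $z\ne0$. Start from any integer representation of $z$. By (7), $q\pi$ is an integer combination of the columns of $P$ for every $\pi\in\Pi$. So we may reduce the coefficients of all patterns outside the basis to the range $[0,q)$, keeping every coefficient an integer. The reduced coefficients sum to at most $2^rq\le\rho^2$.

The part of $z$ represented by the basis now has maximum norm at most $\|z\|_\infty+\rho^2$. By (7), its coefficients have absolute sum at most $r\cdot r!\,(\|z\|_\infty+\rho^2)$. The total is at most $3\rho^3\|z\|_\infty\le\rho^4\|z\|_\infty$. ∎
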